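\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\myIm}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

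\title{Exact Kullback-Leibler and R\'enyi divergences from finitely many points in the Gaussian process setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence between two stochastic processes is the supremum of the divergences between their finite-dimensional marginals. Minh (2022) obtained dimension-independent sample complexities for a regularized version $\KL^\gamma$ and left open how to obtain them for the exact divergence. We answer this question through a sharp comparison between sampling and regularization.

Let $Q$ be a nondegenerate Gaussian process with covariance operator $C$. A determinantal set of $\tr C(C+\gamma I)^{-1}$ points on average has the following property. For every mean-square continuous process $P$ with bounded second moments, {\it Gaussian or not}, the expected divergence between the marginals lies between $\KL^\gamma(P\|Q)$ and $\KL(P\|Q)$. No design of smaller expected size has this property, even if it uses general linear measurements. For independent points, the sharp size is $\log\det(I+C/\gamma)$.

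For two Gaussian processes, the comparison extends to R\'enyi divergences and becomes an identity. We use it to determine the minimax rate for estimating the exact KL and R\'enyi divergences from $N$ sample paths observed at $m$ points. The rate is $m^{-s}+N^{-s/(s+1)}+N^{-1/2}$, where $s$ is an explicit regularity exponent.
\end{abstract}

\section{Introduction}

Divergences between stochastic processes determine how well the processes can be told apart. They are also the objective functions of variational inference in function space, where one of the two processes is usually a Gaussian prior \citep{Matthews2016,Sun2019}. In computations and in experiments, a process is accessible only through its values at finitely many points. This work determines how many points are needed, and where they should be placed.

{\bf Exact divergences}. Let $P,Q$ be the laws of two processes indexed by a set $T$, and let $P_\X,Q_\X$ be their marginals on a finite set $\X\subset T$. Then \citep{Sun2019}
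\begin{equation}\label{eq:sup}
\KL(P\|Q)=\sup_{\X}\KL(P_\X\|Q_\X).
\end{equation}
The supremum is often infinite \citep{Burt2020a}, and for two Gaussian processes it is finite only when they are equivalent. Practical methods replace it by an average over random sets $\X$ \citep{Sun2019,Ma2021}. Eq.\eqref{eq:sup} does not say how much of the divergence such an average retains.

{\bf Regularized divergences}. A second approach adds $\gamma I$ to the covariance operators. It yields regularized KL and R\'enyi divergences that are finite for all pairs of Gaussian measures on a Hilbert space \citep{Minh2021}. \citet{Minh2022} showed that, for fixed $\gamma>0$, they can be approximated from $m$ random points with a dimension-independent error, of order $\gamma^{-3}m^{-1/2}$ in the KL case. They have since been used for variational inference \citep{Cinquin2025} and two-sample testing \citep{Santoro2025}. These error bounds blow up as $\gamma\to0$, and \citet[Section 7.1]{Minh2022} raises the problem of obtaining a finite sample complexity from Eq.\eqref{eq:sup}.

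{\bf Contributions of this work}. Let $Q$ be Gaussian, with covariance operator $C$ and variance at most $\kappa^2$. Our central result is the inequality
\begin{equation}\label{eq:main}
\KL^\gamma(P\|Q)\;\le\;\bE\,\KL(P_\X\|Q_\X)\;\le\;\KL(P\|Q),
\end{equation}
for random sets $\X$ that do not depend on $P$. It has no error term. The process $P$ need not be Gaussian, nor absolutely continuous with respect to $Q$.
\begin{enumerate}
\item We prove Eq.\eqref{eq:main} for a determinantal design, a weighted Poisson design and a homogeneous Poisson design (Theorem \ref{thm:main}). Their expected sizes are, respectively,
\[
\tr C(C+\gamma I)^{-1}\;\le\;\log\det(I+C/\gamma)\;\le\;\kappa^2/\gamma .
\]
\item We show that all three sizes are sharp, including the constant (Theorem \ref{thm:optimal}). The first is optimal for every $Q$ and every $\gamma$.
\item For two Gaussian processes, we extend Eq.\eqref{eq:main} to R\'enyi divergences and compute the gap in its left inequality (Theorem \ref{thm:identity}). We deduce sample complexities for the exact divergences (Theorem \ref{thm:iid}), which solves the problem above.
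\item We find the minimax rate for estimating the exact divergences from discretely observed sample paths when the means and covariances are unknown (Theorem \ref{thm:minimax}).
\end{enumerate}

{\bf Other related work}. When $P$ is a translate of $Q$, Eq.\eqref{eq:main} for the determinantal design reduces to a known identity: the expected projection onto a determinantal sample is a ridge smoother \citep{Mutny2020,Derezinski2020,Fanuel2021}. We use this identity as Lemma \ref{lem:mean}. Determinantal designs were analyzed for kernel interpolation by \citet{Belhadji2020}, and for inducing points under a Gaussian likelihood by \citet{Burt2020b}.

To pass from translates to general $P$, we use the entropy power inequality in its conditional form \citep{Stam1959,Bergmans1974}. The resulting Lemma \ref{lem:epi} is related to the matrix inequality of \citet{Zamir1993} for independent coordinates. Comparisons between noise and independent erasures are due to \citet{Samorodnitsky2016} on the Boolean cube and to \citet{Polyanskiy2017} for memoryless channels. In Eq.\eqref{eq:main}, the optimal erasures are dependent, which is what reduces the size of the design to the effective dimension.

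A determinantal process is dominated by a Poisson process \citep{Georgii2005}. We need a smaller Poisson intensity, which is that of \citet{LyonsSteif2003} in the stationary lattice case. See \citet{Lyons2014} for the corresponding question on groups. We prove the version that we need in Lemma \ref{lem:dom}.

Estimation of log-determinants and other spectral functionals of one Gaussian covariance is studied by \citet{Cai2015} and \citet{Koltchinskii2024}. The elbow in our minimax rate is of the kind found by \citet{Bickel1988} for quadratic functionals.

\section{Finite-dimensional setting}

For probability measures $P,Q$ with densities $p,q$, put
\[
D_r(P\|Q)=-\frac{1}{r(1-r)}\log\int p^rq^{1-r}\quad(0<r<1),\qquad D_1=\KL .
\]
These divergences do not increase under data processing, and they are jointly lower semicontinuous under weak convergence on $\R^n$ \citep{vanErven2014}.

For positive definite matrices $U,V$, let $\ell(U,V)=\log\det(V^{-1}U)$ and
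\[
g(U,V)=\frac{1}{1-r}\log\frac{\det[(1-r)U+rV]}{\det V}\quad(r<1),\qquad g(U,V)=\tr(V^{-1}U-I)\quad(r=1).
\]
With $\Delta=a_1-a_2$ and $\bar\Sigma=(1-r)\Sigma_1+r\Sigma_2$,
\begin{equation}\label{eq:gauss}
D_r[\Ncal(a_1,\Sigma_1)\|\Ncal(a_2,\Sigma_2)]=\frac12\Delta^T\bar\Sigma^{-1}\Delta+\frac{1}{2r}\left[g(\Sigma_1,\Sigma_2)-\ell(\Sigma_1,\Sigma_2)\right].
\end{equation}

{\bf Noise and erasures}. For $J\subset\{1,\dots,n\}$, let $K_J$ be the corresponding principal submatrix of $K$ and $P_J$ the corresponding marginal of $P$. We use the conventions $\det K_\emptyset=1$ and $0\cdot\infty=0$.

\begin{theorem}[\textbf{Determinantal erasures retain more divergence than noise}]\label{thm:finite}
Let $K$ be a positive semidefinite $n\times n$ matrix, $Q=\Ncal(0,K)$ and $\gamma>0$. Let $P$ be any probability measure on $\myIm K$ with finite second moments. Then
\[
\KL[P*\Ncal(0,\gamma I)\,\|\,Q*\Ncal(0,\gamma I)]\le\sum_J\pi(J)\,\KL(P_J\|Q_J),\qquad \pi(J)=\frac{\det(K_J/\gamma)}{\det(I+K/\gamma)} .
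\]
Equality holds when $P$ is a translate of $Q$.
\end{theorem}

For $n=1$, this is the exponential decay of entropy along the Ornstein-Uhlenbeck semigroup, which is equivalent to the Gaussian logarithmic Sobolev inequality.

\begin{remark}
For non-Gaussian $P$, the statement fails for every $D_r$ with $r<1$. Take $n=K=1$ and $P=\frac12Q+\frac12\Ncal(a,1)$. As $a\to\infty$, the divergence tends to $(\log2)/(1-r)$ both with and without noise, whereas $\pi(\{1\})<1$.
\end{remark}

\section{Infinite-dimensional generalization}

For a finite configuration $\X=(x_1,\dots,x_n)$, write $f[\X]=(f(x_i))_i$ and $K[\X]=(K(x_i,x_j))_{ij}$. Assumptions B1 and B2 below hold throughout. Each result uses one of B3 and B4.
\begin{enumerate}
\item {\bf B1} The index set $T$ is a $\sigma$-compact metric space, and $\nu$ is a Borel probability measure on $T$ with full support.
\item {\bf B2} All processes are jointly measurable and mean-square continuous, with bounded second moments.
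\item {\bf B3} $Q=\GP(\mu,K)$, and $P$ is the law of a process $\xi$ such that $\xi[\X]-\mu[\X]\in\myIm K[\X]$ almost surely, for every $\X$.
\item {\bf B4} $P=\GP(\mu^1,K^1)$ and $Q=\GP(\mu^2,K^2)$, and the marginals $P_\X,Q_\X$ are equivalent for every $\X$.
\end{enumerate}
The conditions on the marginals in B3 and B4 are automatic if the Gaussian covariance functions are strictly positive definite. They are also automatic if the exact divergence
\[
D_r(P\|Q)=\sup_\X D_r(P_\X\|Q_\X)
\]
is finite (with $r=1$ in the case of B3).

Let $C$ be the integral operator of $K$ on $\Lcal^2=\Lcal^2(T,\nu)$, with nonzero eigenvalues $\lambda_j$ and normalized eigenfunctions $\phi_j$. By Mercer's theorem \citep{Sun2005}, $K(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$, and $(\sqrt{\lambda_j}\phi_j)_j$ is an orthonormal basis of the reproducing kernel Hilbert space $\Hcal_K$. Under B4, we put $\Delta=\mu^1-\mu^2$ and $\bar K=(1-r)K^1+rK^2$, and write $C_1,C_2,\bar C$ for the three integral operators.

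\begin{definition}[\textbf{Regularized divergences between general processes}]
Fix an orthonormal basis $(e_j)$ of $\Lcal^2$, and let $Z_j$ be independent standard Gaussians. Let $P^\gamma_l,Q^\gamma_l$ be the laws of $(\la\xi,e_j\ra+\sqrt\gamma Z_j)_{j\le l}$ under $P,Q$. Define $D_r^\gamma(P\|Q)=\sup_lD_r(P_l^\gamma\|Q_l^\gamma)$ and $\KL^\gamma=D_1^\gamma$.
\end{definition}

Compressions of a trace class operator converge to it in trace norm. For two Gaussian processes, Eq.\eqref{eq:gauss} therefore gives
\begin{equation}\label{eq:reg}
D_r^\gamma(P\|Q)=\frac12\la\Delta,(\bar C+\gamma I)^{-1}\Delta\ra+\frac1{2r}\log\frac{\det(I+\bar C/\gamma)}{\det(I+C_1/\gamma)}+\frac1{2(1-r)}\log\frac{\det(I+\bar C/\gamma)}{\det(I+C_2/\gamma)} .
\end{equation}
For $r=1$, the last term is replaced by $\frac12\tr[(C_2+\gamma I)^{-1}(C_1-C_2)]$. These are the regularized divergences of \citet{Minh2022}.

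{\bf Determinantal designs}. Let $\pi_{K,\gamma}$ be the law of the random finite set $\X$ given by
\begin{equation}\label{eq:dpp}
\bE F(\X)=\frac{1}{\det(I+C/\gamma)}\sum_{n\ge0}\frac{\gamma^{-n}}{n!}\int_{T^n}F(\X)\det K[\X]\,d\nu^n(\X).
\end{equation}
Its total mass is one by Fredholm's expansion of the determinant. It is the determinantal process with correlation operator $C(C+\gamma I)^{-1}$ \citep{Macchi1975}, and it can be sampled exactly \citep{Hough2006}. Its expected size is the effective dimension
\[
d_\gamma=\tr C(C+\gamma I)^{-1}.
\]

{\bf Poisson designs}. Define
\[
\Lambda_{K,\gamma}(x)=\sum_j\log(1+\lambda_j/\gamma)\,\phi_j(x)^2 .
\]
Then $\int\Lambda_{K,\gamma}\,d\nu=\log\det(I+C/\gamma)$ and $\Lambda_{K,\gamma}(x)\le K(x,x)/\gamma$.

We call $\X$ a {\it $(K,\gamma)$-design} if either $\X\sim\pi_{K,\gamma}$, or $\X$ is a Poisson process with an integrable intensity $w\ge\Lambda_{K,\gamma}$ with respect to $\nu$. If $K(x,x)\le\kappa^2$, the simplest example consists of $\mathrm{Poisson}(\kappa^2/\gamma)$ independent draws from $\nu$.

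\begin{theorem}[\textbf{Sampling theorem for the KL divergence}]\label{thm:main}
Assume B3. For every $\gamma>0$ and every $(K,\gamma)$-design $\X$,
\[
\KL^\gamma(P\|Q)\le\bE\,\KL(P_\X\|Q_\X)\le\KL(P\|Q).
\]
The left-hand side tends to the right-hand side, finite or not, as $\gamma\to0$.
\end{theorem}

\begin{theorem}[\textbf{Sampling identity for two Gaussian processes}]\label{thm:identity}
Assume B4, and let $0<r\le1$ and $\gamma>0$. Write $\bar\pi=\pi_{\bar K,\gamma}$ and $\pi_i=\pi_{K^i,\gamma}$. Then
\[
\bE_{\X\sim\bar\pi}D_r(P_\X\|Q_\X)=D_r^\gamma(P\|Q)+\frac{\KL(\bar\pi\|\pi_1)}{2r}+\frac{\KL(\bar\pi\|\pi_2)}{2(1-r)},
\]
where the last term is omitted for $r=1$. For every $(\bar K,\gamma)$-design $\X$,
\[
D_r^\gamma(P\|Q)\le\bE D_r(P_\X\|Q_\X)\le D_r(P\|Q),
\]
and $D_r^\gamma(P\|Q)\to D_r(P\|Q)$ as $\gamma\to0$.
\end{theorem}

None of these designs can be made smaller. By a {\it linear measurement} we mean a finite linear combination of point values $\xi(x)$ and inner products $\la\xi,h\ra$ with $h\in\Lcal^2$.

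\begin{theorem}[\textbf{Optimality of the designs}]\label{thm:optimal}
Let $Q=\GP(\mu,K)$ and $\gamma>0$. Consider a random finite family of linear measurements, independent of the path. Suppose that the expected KL divergence between its laws under $P$ and $Q$ is at least $\KL^\gamma(P\|Q)$, for every $P=\GP(\mu+f,K)$ with $f\in\Hcal_K$.
\begin{enumerate}
\item The expected number of measurements is at least $d_\gamma$.
\item Every finite list of positive eigenvalues is realized by a kernel on $[0,1]$ for which such a family, if it consists of the values at the points of a Poisson process, has expected size at least $\log\det(I+C/\gamma)$.
\item The supremum of $d_\gamma$ over kernels on $[0,1]$ with $K(x,x)\le\kappa^2$ is $\kappa^2/\gamma$.
\end{enumerate}
In parts 2 and 3, $\nu$ is Lebesgue measure.
\end{theorem}

\section{Sample complexities for the exact divergences}

We abbreviate $D_r=D_r(P\|Q)$ and $D_r^\gamma=D_r^\gamma(P\|Q)$. We write $\Lambda_\gamma$ for $\Lambda_{K,\gamma}$ under B3 and for $\Lambda_{\bar K,\gamma}$ under B4.

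\subsection{Estimation from finite-dimensional marginals}

\begin{theorem}[\textbf{Exact divergences from $m$ independent points}]\label{thm:iid}
Assume either B3 and $r=1$, or B4 and $0<r\le1$. Let $D_r<\infty$. Let $\X$ consist of $m$ independent points with density $w$ with respect to $\nu$, where $mw\ge\Lambda_\gamma$. Then
\[
0\le\bE\left[D_r-D_r(P_\X\|Q_\X)\right]\le2(D_r-D_r^\gamma).
\]
For $0<\delta<1$, with $m\lceil\log_2(1/\delta)\rceil$ such points, the error is at most $4(D_r-D_r^\gamma)$ with probability at least $1-\delta$.

In particular, if the Gaussian variances are at most $\kappa^2$ and the points are drawn from $\nu$, these bounds hold with $\gamma=\kappa^2/m$.
\end{theorem}

The quantity $D_r(P_\X\|Q_\X)$ is computed without regularization. The parameter $\gamma$ appears only in the error bound. Suppose for example that $\KL-\KL^\gamma=O(\gamma^\theta)$. Optimizing the bound of \citet{Minh2022} over $\gamma$ gives an error $O(m^{-\theta/(2\theta+6)})$ for the exact divergence. Under the same assumptions, Theorem \ref{thm:iid} gives $O(m^{-\theta})$, which is optimal by Theorem \ref{thm:minimax} below.

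{\bf Size of the regularization error}. Let $P,Q$ be equivalent Gaussian processes and $\Hcal=\Hcal_{K^2}$. By the Feldman-H\'ajek theorem \citep{Bogachev1998}, $\Delta\in\Hcal$ and $K^1(x,y)=\la K^2_x,(I+S)K^2_y\ra_\Hcal$. Here $S$ is self-adjoint and Hilbert-Schmidt, with $M^{-1}I\le I+S\le MI$ for some $M\ge1$. Let $L$ be the integral operator of $K^2$ acting on $\Hcal$, and put
\[
B_\gamma=\gamma(L+\gamma I)^{-1},\qquad\omega(\gamma)=\|B_\gamma^{1/2}\Delta\|_\Hcal^2+\|B_\gamma^{1/2}S\|_\HS^2 .
\]
The next result shows that the sampling theorem gives the correct order for each individual pair.

\begin{proposition}[\textbf{Two-sided bound for equivalent Gaussian processes}]\label{prop:bias}
For $\X\sim\pi_{K^2,\gamma}$,
\[
\frac{\omega(\gamma)}{4M^2}\le\KL-\bE\,\KL(P_\X\|Q_\X)\le\KL-\KL^\gamma\le\frac M2\,\omega(\gamma).
\]
\end{proposition}

Since $\gamma/(\lambda+\gamma)\le(\gamma/\lambda)^\theta$ for $0<\theta\le1$, we have $\omega(\gamma)=O(\gamma^\theta)$ whenever $\|L^{-\theta/2}\Delta\|_\Hcal$ and $\|L^{-\theta/2}S\|_\HS$ are finite.

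\subsection{Estimation from finite samples}

We now assume B4, with unknown means and covariances. The data are $N$ independent paths of each process, all observed at the same $m$ points, which are independent of the paths.

Let $n=N-1$, and let $W_1,W_2$ be independent $k\times k$ Wishart matrices with $n$ degrees of freedom, normalized so that $\bE W_i=I$. Define
\[
\alpha=\bE\,g(W_1,W_2),\qquad\beta=\frac1k\,\bE\tr\left([(1-r)W_1+rW_2]^{-1}W_1\right).
\]
These constants depend only on $k,n,r$. For $r=1$ they are $\beta=n/(n-k-1)$ and $\alpha=k(\beta-1)$. Algorithm \ref{alg} uses them to reduce the bias of the plug-in estimator from order $k^2/N$ to order $k/N$.

\begin{algorithm}[h]
\caption{Estimation of the exact divergence $D_r$ between Gaussian processes from finite samples}\label{alg}
\begin{algorithmic}
\REQUIRE $N$ paths of each process at the points $x_1,\dots,x_m$; an integer $k\le\min\{m,(N-1)/2\}$
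\STATE Keep the values at $x_1,\dots,x_k$.
\STATE If these vectors span a proper affine subspace, use coordinates on it and compute $\alpha,\beta$ in that dimension. If the subspace is a point, return $0$.
\STATE Compute the difference $\hat\Delta$ of the sample means and the unbiased sample covariances $\hat\Sigma_1,\hat\Sigma_2$.
\RETURN $\hat D_k=\frac12\hat\Delta^T[(1-r)\hat\Sigma_1+r\hat\Sigma_2]^{-1}\hat\Delta+\frac1{2r}\left[g(\hat\Sigma_1,\hat\Sigma_2)-\alpha-\beta\,\ell(\hat\Sigma_1,\hat\Sigma_2)\right]$
\end{algorithmic}
\end{algorithm}

For $b\ge1$, $0<\theta\le1$ and $R>0$, let $\Pcal_r(b,\theta,R)$ be the set of pairs of Gaussian processes such that
\[
D_r\le R,\qquad\sup_x\Lambda_\gamma(x)\le R\gamma^{-1/b},\qquad D_r-D_r^\gamma\le R\gamma^\theta\qquad\text{for all }\gamma>0 .
\]
For $b=1$, the second condition says only that $\bar K(x,x)\le R$. For $b>1$ and stationary processes on a torus with the uniform measure, it holds for some $R$ when the eigenvalues of $\bar C$ are $O(j^{-b})$.

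\begin{theorem}[\textbf{Minimax rate for the exact KL and R\'enyi divergences}]\label{thm:minimax}
Let $0<r\le1$, $s=b\theta$ and
\[
\rho_{m,N}=m^{-s}+N^{-s/(s+1)}+N^{-1/2}.
\]
There are constants $c,c',N_0>0$, depending only on $r,b,\theta,R$, such that the following hold for all $m\ge1$ and $N\ge N_0$.
\begin{enumerate}
\item Let the points be drawn independently from $\nu$, and let $k=\min\{m,\lfloor N^{1/(s+1)}\rfloor\}$. Then, for every $(T,\nu)$,
\[
\sup_{\Pcal_r(b,\theta,R)}\bE|\hat D_k-D_r|\le c'\rho_{m,N}.
\]
\item Let $T=[0,1]$ with Lebesgue measure. For every deterministic or random design of $m$ points and every estimator $\hat D$,
\[
\sup_{\Pcal_r(b,\theta,R)}\bE|\hat D-D_r|\ge c\,\rho_{m,N}.
\]
This remains true if the design and the estimator may depend on $Q$.
\end{enumerate}
\end{theorem}

Thus, given enough points, the exact divergence can be estimated at the rate $N^{-1/2}$ if and only if $s\ge1$. The exponent $s$ need not be known if one penalizes as in \citet{Laurent2000}.

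\begin{corollary}[\textbf{An estimator without tuning parameters}]\label{cor:adapt}
Draw the points independently from $\nu$. Let $\tilde D$ be the maximum of $\hat D_k-k(\log N)/N$ over the powers of two $k\le\min\{m,(N-1)/2\}$. Under B4, $\tilde D\to D_r\in[0,\infty]$ in probability as $m,N\to\infty$. On each class $\Pcal_r(b,\theta,R)$, its error is $O_P(\rho_{m,N}\log N)$.
\end{corollary}

{\bf Mat\'ern fields}. On the torus of dimension $d\le3$, consider two centered fields with Fourier eigenvalues $(a_i^2+|j|^2)^{-\tau}$, $j\in\mathbb Z^d$. Assume $0<a_1<a_2$ and $2\tau>\max\{d,4-d\}$. The operator $S$ is diagonal, with entries of order $(1+|j|)^{-2}$. As $\gamma\to0$,
\[
\omega(\gamma)\asymp\gamma^{(4-d)/(2\tau)},\qquad d_\gamma\asymp\Lambda_\gamma\asymp\gamma^{-d/(2\tau)}.
\]
Hence $m$ uniform points recover the exact KL divergence up to $O(m^{-(4-d)/d})$, and this is the exact order for a determinantal design of expected size $m$. Given enough points, $N$ paths give the error $O(N^{-1/2})$ for $d\le2$ and $O(N^{-1/4})$ for $d=3$.

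\section{Conclusion and future work}

The results above establish the following.
\begin{enumerate}
\item The regularized KL divergence from a Gaussian process is matched, for all alternatives at once, by $\tr C(C+\gamma I)^{-1}$ point evaluations on average, and by no smaller number of linear measurements.
\item Unregularized marginals at random points approximate the exact divergences with dimension-independent sample complexities.
\item After a bias correction, the same marginals give minimax optimal estimators from sample paths.
\end{enumerate}
The determinantal inequality uses the Gaussianity of $Q$ in an essential way, and we do not know its analogue for other reference processes. We have also not treated designs that depend on the observed values or vary from path to path.

\appendix

\section{Proofs of main results}

\subsection{Proofs for the finite-dimensional setting}

The first lemma holds under B1 and B2. It also holds, with the same proof, on $\{1,\dots,n\}$ with counting measure.

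\begin{lemma}\label{lem:mean}
Let $f$ be bounded and continuous, with $f[\X]\in\myIm K[\X]$ for all $\X$. For $\X\sim\pi_{K,\gamma}$,
\[
\bE\,f[\X]^TK[\X]^{-1}f[\X]=\la f,(C+\gamma I)^{-1}f\ra .
\]
\end{lemma}

\begin{proof}
If $K[\X]$ is invertible, then
\[
\det(K[\X]+f[\X]f[\X]^T)=\det K[\X]\,\left(1+f[\X]^TK[\X]^{-1}f[\X]\right).
\]
Otherwise the left-hand side vanishes, by the range condition. Fredholm's expansion for the kernel $K(x,y)+f(x)f(y)$ now gives
\[
1+\bE\,f[\X]^TK[\X]^{-1}f[\X]=\frac{\det(I+(C+f\otimes f)/\gamma)}{\det(I+C/\gamma)}=1+\la f,(C+\gamma I)^{-1}f\ra .\qedhere
\]
\end{proof}

Let $U\in\R^n$ be a random vector with finite second moments. Its differential entropy $h(U)$ lies in $[-\infty,\infty)$, with $h(U)=-\infty$ if $U$ has no density. Put
\[
\Ecal(U)=(2\pi e)^{-n}e^{2h(U)},
\]
and $\Ecal=1$ for the empty vector. For invertible $\Sigma$,
\begin{equation}\label{eq:klent}
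2\,\KL[\mathrm{Law}(U)\|\Ncal(0,\Sigma)]=\log\frac{\det\Sigma}{\Ecal(U)}+\bE\,U^T\Sigma^{-1}U-n .
\end{equation}

\begin{lemma}\label{lem:epi}
Let $\xi\in\R^n$ have finite second moments, and let $Z\sim\Ncal(0,I)$ be independent of $\xi$. Then $\Ecal(\xi+Z)\ge\sum_J\Ecal(\xi_J)$.
\end{lemma}

\begin{proof}
Let $U$ be a scalar and $V$ a vector, both with finite second moments. Let $Z_0\sim\Ncal(0,1)$ be independent of $(U,V)$. We claim that
\begin{equation}\label{eq:step}
\Ecal(U+Z_0,V)\ge\Ecal(U,V)+\Ecal(V).
\end{equation}
If $\Ecal(V)=0$, the right-hand side is zero by subadditivity of entropy. Otherwise let $t(v)=\log\Ecal(U\mid V=v)$, so that $t(V)$ has an integrable positive part. The entropy power inequality \citep{Stam1959} gives $\Ecal(U+Z_0\mid V=v)\ge1+e^{t(v)}$. By the chain rule and the convexity of $t\mapsto\log(1+e^t)$,
\[
\log\frac{\Ecal(U+Z_0,V)}{\Ecal(V)}\ge\bE\log\left(1+e^{t(V)}\right)\ge\log\left(1+e^{\bE t(V)}\right)=\log\left(1+\frac{\Ecal(U,V)}{\Ecal(V)}\right).
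\]
This proves Eq.\eqref{eq:step}.

Apply Eq.\eqref{eq:step} to the first coordinate of $\xi+Z$. In one resulting term that coordinate appears without noise, and in the other it is deleted. Apply it next to the second coordinate in both terms, and so on. After $n$ steps, each $\Ecal(\xi_J)$ appears exactly once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By scaling, assume $\gamma=1$. We may also assume that the right-hand side is finite. Let $\xi\sim P$. Since $\xi\in\myIm K^{1/2}$, we have $\xi_J\in\myIm K_J$ for every $J$. By Lemma \ref{lem:mean} and the formula for the expected size,
\[
\sum_J\pi(J)\,\bE\,\xi_J^TK_J^{-1}\xi_J=\bE\,\xi^T(I+K)^{-1}\xi,\qquad\sum_J\pi(J)|J|=n-\tr(I+K)^{-1}.
\]
Here and below, sums are over $J$ with $\pi(J)>0$. Consequently,
\[
\sum_J\pi(J)\left(\bE\,\xi_J^TK_J^{-1}\xi_J-|J|\right)=\bE\,(\xi+Z)^T(I+K)^{-1}(\xi+Z)-n .
\]
Express both sides of the claimed inequality through Eq.\eqref{eq:klent}. By the last display, only the logarithmic terms remain in their difference. The right-hand side minus the left-hand side equals
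\[
\frac12\sum_J\pi(J)\log\frac{\pi(J)}{\pi'(J)},\qquad\pi'(J)=\frac{\Ecal(\xi_J)}{\Ecal(\xi+Z)} .
\]
By Lemma \ref{lem:epi}, $\sum_J\pi'(J)\le1$, so this is nonnegative by Jensen's inequality. If $P$ is a translate of $Q$, then $\pi'=\pi$.
\end{proof}

\subsection{Proofs for the infinite-dimensional generalization}

A function $F$ of a finite set is {\it increasing} if $\X\subset\Y$ implies $F(\X)\le F(\Y)$. By data processing, $\X\mapsto D_r(P_\X\|Q_\X)$ is increasing. By B2 it is lower semicontinuous on each $T^n$, hence measurable.

We use two facts about a determinantal process $\X$ with trace class correlation operator $0\le A\le I$.
\begin{enumerate}
\item[(F1)] \citep{Shirai2003} For bounded measurable $F$,
\[
\bE\,|\X|F(\X)=\int A(x,x)\,\bE F(\X^x\cup\{x\})\,d\nu(x),
\]
where $\X^x$ is determinantal with kernel $A(y,z)-A(y,x)A(x,z)/A(x,x)$.
\item[(F2)] \citep{Goldman2010,Lyons2014} If $\X'$ is determinantal with operator $0\le A'\le A$, then $\bE F(\X')\le\bE F(\X)$ for every bounded measurable increasing $F$.
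\end{enumerate}
Both statements are measure-theoretic. They apply here because $T$ is Borel isomorphic to a Borel subset of $[0,1]$.

\begin{lemma}\label{lem:dom}
Let $\X\sim\pi_{K,\gamma}$, and let $\Y$ be a Poisson process with integrable intensity $w\ge\Lambda_{K,\gamma}$. Then $\bE F(\X)\le\bE F(\Y)$ for every measurable increasing $F$ with values in $[0,\infty]$.
\end{lemma}

\begin{proof}
By monotone convergence and superposition, assume that $F$ is bounded and $w=\Lambda_{K,\gamma}$. For $0\le t\le1/\gamma$, put
\[
v_t(x)=\sum_j\frac{\lambda_j\phi_j(x)^2}{1+t\lambda_j},\qquad\text{so that}\qquad\int_0^{1/\gamma}v_t\,dt=\Lambda_{K,\gamma}.
\]
Let $\X_t\sim\pi_{K,1/t}$, with $\X_0=\emptyset$. Its correlation kernel has diagonal $tv_t$. Let $\Y_t$ be an independent Poisson process with intensity $\int_t^{1/\gamma}v_u\,du$. The laws of $\X_t$ and $\Y_t$ are continuously differentiable in $t$ for the total variation norm.

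Let $G$ be bounded and increasing. Differentiating Eq.\eqref{eq:dpp}, and then using (F1) and (F2), we obtain
\begin{align*}
\frac{d}{dt}\bE G(\X_t)=\frac{\mathrm{Cov}(G(\X_t),|\X_t|)}{t}
&=\int v_t(x)\left[\bE G(\X_t^x\cup\{x\})-\bE G(\X_t)\right]d\nu(x)\\
&\le\int v_t(x)\,\bE\left[G(\X_t\cup\{x\})-G(\X_t)\right]d\nu(x).
\end{align*}
For the Poisson process,
\[
\frac{d}{dt}\bE G(\Y_t)=-\int v_t(x)\,\bE\left[G(\Y_t\cup\{x\})-G(\Y_t)\right]d\nu(x).
\]
Differentiate $\Psi(t)=\bE F(\X_t\cup\Y_t)$ by the product rule, applying each formula with the other process held fixed. The two integrals cancel, so $\Psi'\le0$. Thus $\bE F(\X)=\Psi(1/\gamma)\le\Psi(0)=\bE F(\Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The right inequality is Eq.\eqref{eq:sup}. By Lemma \ref{lem:dom}, it suffices to prove the left one for $\X\sim\pi_{K,\gamma}$. Subtracting $\mu$ from both processes, assume $\mu=0$.

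Let $x_1,x_2,\dots$ be independent with law $\nu$, and let $\X_n=(x_1,\dots,x_n)$. Given these points, let $I_n$ be the KL divergence between the laws of $\xi[\X_n]+\sqrt{n\gamma}\,Z$ under $P$ and $Q$, where $Z\sim\Ncal(0,I)$. Let $\delta_n=\det(I+K[\X_n]/(n\gamma))$.

Apply Theorem \ref{thm:finite} with noise variance $n\gamma$, multiply by $\delta_n$ and average over the points. Since $\binom nj n^{-j}\le1/j!$, this gives
\begin{equation}\label{eq:fatou}
\bE[\delta_nI_n]\le\sum_{j=0}^n\binom nj(n\gamma)^{-j}\int_{T^j}\det K[\Y]\,\KL(P_\Y\|Q_\Y)\,d\nu^j(\Y)\le\det(I+C/\gamma)\,\bE\,\KL(P_\X\|Q_\X).
\end{equation}

Expand $\delta_n$ in principal minors, which are nonnegative. The strong law for $U$-statistics, applied to the minors of each fixed size, gives $\liminf\delta_n\ge\det(I+C/\gamma)$ almost surely.

By the strong law and Fubini's theorem, almost every sequence $(x_i)$ satisfies, for all $j,j'$,
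\[
\frac1n\sum_{i\le n}e_j(x_i)e_{j'}(x_i)\to\la e_j,e_{j'}\ra,\qquad\frac1n\sum_{i\le n}\xi(x_i)e_j(x_i)\to\la\xi,e_j\ra,
\]
the second limit holding almost surely under both $P$ and $Q$. For such a sequence and fixed $l$, the statistics
\[
\Big(\frac1n\sum_{i\le n}\left[\xi(x_i)+\sqrt{n\gamma}\,Z_i\right]e_j(x_i)\Big)_{j\le l}
\]
converge in law to $P_l^\gamma$ under $P$ and to $Q_l^\gamma$ under $Q$. Data processing and lower semicontinuity give $\liminf I_n\ge\KL(P_l^\gamma\|Q_l^\gamma)$ for every $l$. Hence $\liminf I_n\ge\KL^\gamma(P\|Q)$. Fatou's lemma in Eq.\eqref{eq:fatou} proves the left inequality.

Finally, $\KL^\gamma$ increases as $\gamma$ decreases, by data processing. Under both $P$ and $Q$, each $\xi(x)$ is the mean-square limit of the averages of $\xi$ over small balls around $x$. It is therefore a mean-square limit of finite combinations of the $\la\xi,e_j\ra$, with the same coefficients for $P$ and $Q$. Data processing and lower semicontinuity give $\KL(P_\Y\|Q_\Y)\le\sup_\gamma\KL^\gamma(P\|Q)$ for every finite $\Y$, which proves the convergence.
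\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:identity}]
By B4, the matrices $K^1[\X],K^2[\X],\bar K[\X]$ have a common range, which contains $\Delta[\X]$. They are invertible $\bar\pi$-almost surely. For $r<1$, Eq.\eqref{eq:gauss} reads
\[
D_r(P_\X\|Q_\X)=\frac12\Delta[\X]^T\bar K[\X]^{-1}\Delta[\X]+\frac1{2r}\log\frac{\det\bar K[\X]}{\det K^1[\X]}+\frac1{2(1-r)}\log\frac{\det\bar K[\X]}{\det K^2[\X]} .
\]
By Lemma \ref{lem:mean}, the mean of the first term is the first term of Eq.\eqref{eq:reg}. By Eq.\eqref{eq:dpp},
\[
\log\frac{\det\bar K[\X]}{\det K^i[\X]}=\log\frac{\det(I+\bar C/\gamma)}{\det(I+C_i/\gamma)}+\log\frac{d\bar\pi}{d\pi_i}(\X).
\]
Taking expectations proves the identity.

For $r=1$, the last term of $D_r(P_\X\|Q_\X)$ is replaced by $\frac12(\tr K^2[\X]^{-1}K^1[\X]-|\X|)$. Write $K^1(x,y)=\sum_jf_j(x)f_j(y)$ by Mercer's theorem, and apply Lemma \ref{lem:mean} to each $f_j$. The mean of this term is then $\frac12\tr[(C_2+\gamma I)^{-1}(C_1-C_2)]$, as required.

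The inequalities follow from the identity and Lemma \ref{lem:dom}. The convergence as $\gamma\to0$ follows by the last paragraph of the preceding proof, applied to $D_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Let $P_j=\GP(\mu+f_j,K)$ with $f_j=\sqrt{\lambda_j}\phi_j$. By Eq.\eqref{eq:reg}, $2\,\KL^\gamma(P_j\|Q)=\lambda_j/(\lambda_j+\gamma)$.

1. Each linear measurement has a representer in $\Hcal_K$, and the covariance matrix of the measurements is the Gram matrix of their representers. Let $\Pi$ be the orthogonal projection onto their span. The divergence between the laws of the measurements under $P_j$ and $Q$ is $\frac12\|\Pi f_j\|^2_{\Hcal_K}$. Thus $\bE\|\Pi f_j\|^2_{\Hcal_K}\ge\lambda_j/(\lambda_j+\gamma)$. Summing over $j$ gives $\bE\operatorname{rank}\Pi\ge d_\gamma$.

2. Choose continuous normalized functions $\phi_j$ with disjoint supports, and put $K(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$. Let $m_j$ be the expected number of Poisson points in the support of $\phi_j$. If there is no such point, then $\Pi f_j=0$. Hence $1-e^{-m_j}\ge\lambda_j/(\lambda_j+\gamma)$, that is, $m_j\ge\log(1+\lambda_j/\gamma)$. Now sum over $j$.

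3. We always have $d_\gamma\le\tr C/\gamma\le\kappa^2/\gamma$. For $K(x,y)=\kappa^2e^{-a|x-y|}$, we have $\|C\|\le2\kappa^2/a$, so $d_\gamma\ge\kappa^2/(\gamma+2\kappa^2/a)$. Let $a\to\infty$.
\end{proof}

\subsection{Proofs for estimation from finite-dimensional marginals}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Let $\varepsilon_n$ be the expected error with $n$ independent points of density $w$. This sequence is nonnegative and nonincreasing. If $n^*\sim\mathrm{Poisson}(m)$, then $n^*$ such points form a Poisson process of intensity $mw$. Theorems \ref{thm:main} and \ref{thm:identity} give $\bE\varepsilon_{n^*}\le D_r-D_r^\gamma$. The integer $m$ is a median of $n^*$, so $\bE\varepsilon_{n^*}\ge\varepsilon_m/2$. This proves the first bound.

By Markov's inequality, a block of $m$ points has error above $4(D_r-D_r^\gamma)$ with probability at most $1/2$. The error of a union of independent blocks is at most the smallest of their errors, which gives the second bound. The last statement follows from $\Lambda_\gamma\le\kappa^2/\gamma$.
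\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Write $B=B_\gamma$ and $A=I-B$. Let $\Pi$ be the projection in $\Hcal$ onto the span of the $K^2_x$, $x\in\X$. Lemma \ref{lem:mean}, applied to $f\in\Hcal$, says that $\bE\Pi=A$.

Put $\Phi(S)=-\log\det_2(I+S)$, where $\det_2$ is the Hilbert-Carleman determinant. Then
\[
2\,\KL(P_\X\|Q_\X)=\|\Pi\Delta\|_\Hcal^2+\Phi(\Pi S\Pi),\qquad2\,\KL^\gamma=\la\Delta,A\Delta\ra_\Hcal+\Phi(AS).
\]
The first formula is Eq.\eqref{eq:gauss}. The second follows from Eq.\eqref{eq:reg}, because the inclusion $\iota:\Hcal\to\Lcal^2$ satisfies $C_1-C_2=\iota S\iota^*$ and $\iota^*(C_2+\gamma I)^{-1}\iota=A$. Letting $\gamma\to0$ gives $2\,\KL=\|\Delta\|_\Hcal^2+\Phi(S)$. In both differences to be estimated, the mean therefore contributes $\frac12\|B^{1/2}\Delta\|^2_\Hcal$.

For the lower bound, put $S_0=\Pi S\Pi$ and $H=S-S_0$. The derivative of $\Phi$ at $S_0$ in the direction $H$ is $\tr[S_0(I+S_0)^{-1}H]=0$, since $\Pi H\Pi=0$. Along the segment from $S_0$ to $S$, the second derivative is
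\[
\tr\left([(I+S_0+tH)^{-1}H]^2\right)\ge M^{-2}\|H\|_\HS^2\ge M^{-2}\|(I-\Pi)S\|_\HS^2 .
\]
Hence $\bE[\Phi(S)-\Phi(S_0)]\ge\|B^{1/2}S\|_\HS^2/(2M^2)$.

The middle inequality is Theorem \ref{thm:main}. For the upper bound, let $A_t=I-tB$ with $0\le t<1$. Since $A_t^{-1}+S\ge I+S\ge M^{-1}I$,
\[
-\frac{d}{dt}\Phi(A_tS)=\tr\left[S(A_t^{-1}+S)^{-1}SB\right]\le M\|B^{1/2}S\|_\HS^2 .
\]
Integrating over $t$ completes the proof.
\end{proof}

\subsection{Proofs for estimation from finite samples}

\begin{lemma}\label{lem:wishart}
Let $G_1,G_2$ be Gaussian measures on $\R^k$ with $D_r(G_1\|G_2)\le R$. Let $\hat D_k$ be computed from $N$ samples of each, where $n=N-1\ge\max\{2k,n_0\}$ and $n_0$ is an absolute constant. Then
\[
\left(\bE|\hat D_k-D_r(G_1\|G_2)|^2\right)^{1/2}\le c(r,R)\left(\frac kN+\frac1{\sqrt N}\right).
\]
\end{lemma}

\begin{proof}
Implied constants depend only on $r$ and $R$, and $p$ denotes absolute exponents.

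{\it Reductions}. The two measures are equivalent, so they have the same affine support, which the data span almost surely. We may thus assume that they are nondegenerate. By affine invariance, assume $\Sigma_2=I$ and $\Sigma_1=(I+H)^2$, with $H$ symmetric and $I+H>0$.

The function $\psi(t)=D_r[\Ncal(0,1+t)\|\Ncal(0,1)]$ satisfies
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad\psi'(t)=\frac{t}{2(1+t)(1+(1-r)t)} .
\end{equation}
It tends to infinity at $-1$ and at $\infty$, and is comparable to $t^2$ on compact subsets of $(-1,\infty)$. Eq.\eqref{eq:gauss} therefore gives $\|H\|_\HS+\|(I+H)^{-1}\|+|\Delta|\lesssim1$.

We have $\hat\Sigma_1=(I+H)W_1(I+H)$ and $\hat\Sigma_2=W_2$, where $W_i=Y_iY_i^T/n$ and $Y_1,Y_2$ are independent standard Gaussian $k\times n$ matrices. Put
\[
\eta=\sum_i\|W_i-I\|,\qquad\Gamma=\sum_i\left(\|W_i\|+\|W_i^{-1}\|\right).
\]
With probability at least $1-2e^{-t^2/2}$, all singular values of $Y_i$ lie within $\sqrt k+t$ of $\sqrt n$ \citep{Davidson2001}. For $n\ge2k$, the smallest one is below $t\sqrt n$ with probability at most $(2et)^{n-k+1}$ \citep{Chen2005}. For $n_0$ large enough, it follows that
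\begin{equation}\label{eq:mom}
\bE[\eta^q\Gamma^p]\lesssim(k/n)^{q/2},\qquad0\le q\le4 .
\end{equation}

{\it Bias of the covariance term}. For $0\le t\le1$ and $W=(W_1,W_2)$, put
\[
U_t=(I+tH)W_1(I+tH),\qquad V_t=(1-r)U_t+rW_2,\qquad f(t,W)=g(U_t,W_2).
\]
Then
\[
\partial_tf=\tr(V_t^{-1}\dot U_t),\qquad\partial_t^2f=\tr(V_t^{-1}\ddot U_t)-(1-r)\tr\left[(V_t^{-1}\dot U_t)^2\right].
\]
Thus $\partial_t^2f$ is a sum of boundedly many traces of products. Each product contains two factors $H$, and its other factors are among $I+tH$, $W_1$ and $V_t^{-1}$.

Expand $\partial_t^2f$ to first order in $W$ about $W^0=(I,I)$. The linear term has mean zero. On the segment from $W^0$ to $W$, all the other factors have norm $O(\Gamma)$. Since $|\tr(HAHA')|\le\|H\|_\HS^2\|A\|\|A'\|$, the remainder is $O(\eta^2\Gamma^p)$. By Eq.\eqref{eq:mom},
\[
|\bE\,\partial_t^2f(t,W)-\partial_t^2f(t,W^0)|\lesssim k/n .
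\]
The same expansion of $k^{-1}\tr(V_0^{-1}W_1)$ gives $|\beta-1|\lesssim k/n$.

By orthogonal invariance, $\bE[V_0^{-1}W_1]=\beta I$. Hence $\bE\,\partial_tf(0,W)=2\beta\tr H$, while $\partial_tf(0,W^0)=2\tr H$. Also $\bE f(0,W)=\alpha$ and $f(0,W^0)=0$. Taylor's formula in $t$ gives
\[
\bE\,g(\hat\Sigma_1,\hat\Sigma_2)-\alpha=g(\Sigma_1,\Sigma_2)+2(\beta-1)\tr H+O(k/n).
\]
Since $W_1$ and $W_2$ have the same law, $\bE\,\ell(\hat\Sigma_1,\hat\Sigma_2)=\ell(\Sigma_1,\Sigma_2)=2\tr H+O(1)$. Combining these formulas,
\[
\bE\left[g(\hat\Sigma_1,\hat\Sigma_2)-\alpha-\beta\,\ell(\hat\Sigma_1,\hat\Sigma_2)\right]=g(\Sigma_1,\Sigma_2)-\ell(\Sigma_1,\Sigma_2)+O(k/n).
\]

{\it Variance of the covariance term}. Let $F(W)$ be the expression inside the last expectation. Its gradients are
\[
\nabla_{W_1}F=(I+H)V_1^{-1}(I+H)-\beta W_1^{-1},\qquad\nabla_{W_2}F=\beta W_2^{-1}-V_1^{-1}U_1W_2^{-1}.
\]
Both vanish when $H=0$, $W=W^0$ and $\beta=1$. Replacing the factors by these values one at a time, we obtain
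\[
\|\nabla_{W_i}F\|_\HS\lesssim\Gamma^p\left(\|H\|_\HS+\sqrt k\,\eta+\sqrt k\,|\beta-1|\right).
\]
As a function of $(Y_1,Y_2)$, $F$ is smooth outside an algebraic set of codimension at least two, and it is square integrable together with its gradient. The Gaussian Poincar\'e inequality and Eq.\eqref{eq:mom} give
\[
\mathrm{Var}\,F\le\frac4n\sum_i\bE\left[\|W_i\|\,\|\nabla_{W_i}F\|_\HS^2\right]\lesssim\frac1n+\frac{k^2}{n^2}.
\]

{\it The mean term}. Write $\hat\Delta=\Delta+\zeta$, where $\zeta\sim\Ncal(0,(\Sigma_1+I)/N)$ is independent of $W$. In operator norm,
\[
V_1^{-1}-\bar\Sigma^{-1}=-\bar\Sigma^{-1}(V_1-\bar\Sigma)\bar\Sigma^{-1}+O(\eta^2\Gamma).
\]
For a fixed unit vector $u$, the variable $u^T(W_i-I)u$ has mean zero and variance $2/n$. Hence $\Delta^T(V_1^{-1}-\bar\Sigma^{-1})\Delta$ has root mean square $O(n^{-1/2}+k/n)$. Conditioning on $W$ shows that $\Delta^TV_1^{-1}\zeta$ and $\zeta^TV_1^{-1}\zeta$ have root mean squares $O(N^{-1/2})$ and $O(k/N)$. Adding all the contributions proves the lemma.
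\end{proof}

Below, $D_{(k)}$ denotes the divergence between the marginals at the first $k$ design points.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
{\it Upper bound}. For $\gamma=(R/k)^b$ we have $\Lambda_\gamma\le k$. Theorem \ref{thm:iid} gives $\bE[D_r-D_{(k)}]\le2R(R/k)^s$. Since $D_{(k)}\le R$, and $k\le(N-1)/2$ for large $N$, Lemma \ref{lem:wishart} applies conditionally on the design. Thus
\[
\bE|\hat D_k-D_r|\lesssim k^{-s}+k/N+N^{-1/2},
\]
which is $O(\rho_{m,N})$ for the stated $k$.

{\it Lower bound}. We use Le Cam's argument. Suppose that two mixtures of data distributions are at total variation distance at most $1/2$, and that $D_r$ is constant on each, with values differing by $\delta$. Then every estimator has maximal risk at least $\delta/4$.

For an integer $k$, let $T_j=((j-1)/k,j/k)$ and $\phi_j(x)=\sqrt{2k}\,\sin(\pi kx)\mathbf 1_{T_j}(x)$. These functions are continuous and orthonormal, and $\sum_j\phi_j^2\le2k$. Let $\lambda=c_0k^{-b}$, where $c_0>0$ satisfies $2b(2c_0)^{1/b}\le R$. For a unit vector $u\in\R^k$ and $0\le\varepsilon\le1/2$, consider the process $\sqrt\lambda\sum_jz_j\phi_j$, where
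\[
z\sim\Ncal(0,I+\varepsilon uu^T)\ \text{under }P,\qquad z\sim\Ncal(0,I)\ \text{under }Q .
\]
Then $D_r=\psi(\varepsilon)$ and $D_r^\gamma=\psi(\varepsilon\lambda/(\lambda+\gamma))$. By Eq.\eqref{eq:psi}, $t/5\le\psi'(t)\le t/2$ on $[0,1/2]$. Using also $\log(1+t)\le bt^{1/b}$, we obtain
\[
\frac{\varepsilon^2}{10}\le D_r\le\frac{\varepsilon^2}4,\qquad D_r-D_r^\gamma\le\varepsilon^2\Big(\frac\gamma\lambda\Big)^\theta,\qquad\Lambda_\gamma\le2k\log\Big(1+\frac{2\lambda}\gamma\Big)\le R\gamma^{-1/b}.
\]
The pair thus belongs to $\Pcal_r(b,\theta,R)$ whenever $\varepsilon^2\le c_1k^{-s}$, where $c_1=\min\{1/4,R,Rc_0^\theta\}$. We make three comparisons, each with a fixed $Q$.

(i) Take $k=2m$. Some interval $T_j$ contains no design point with probability at least $1/2$. Let $u$ be the $j$th coordinate vector, and compare $\varepsilon=0$ with $\varepsilon^2=c_1k^{-s}$. When the design misses $T_j$, the data have the same law in both cases. The risk is therefore $\gtrsim m^{-s}$.

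(ii) Take $k=\lceil N^{1/(s+1)}\rceil$. Compare $\varepsilon=0$ with $\varepsilon^2=c_1k^{-s}$ and $u$ uniform on $\{\pm k^{-1/2}\}^k$. Suppose that the whole paths are observed, which can only increase the distance. Let $u'$ be an independent copy of $u$. The usual Gaussian integral for a spiked covariance \citep[see e.g.][]{Berthet2013} gives
\[
1+\chi^2=\bE\left(1-\varepsilon^2\la u,u'\ra^2\right)^{-N/2}\le\bE\,e^{N\varepsilon^2\la u,u'\ra^2}\le\left(1-2N\varepsilon^2/k\right)^{-1/2}\le\sqrt2 .
\]
Here we used that $\la u,u'\ra$ is sub-Gaussian with variance proxy $1/k$, and that $N\varepsilon^2/k\le1/4$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$, so the risk is $\gtrsim N^{-s/(s+1)}$.

(iii) Take $k=1$, and compare $\varepsilon_0=\sqrt{c_1}/2$ with $\varepsilon_1=\varepsilon_0(1+N^{-1/2})$. The KL divergence between the data distributions is at most $N(\varepsilon_1-\varepsilon_0)^2/4\le1/64$. By Pinsker's inequality, their distance is at most $1/2$. Since $\psi(\varepsilon_1)-\psi(\varepsilon_0)\ge\varepsilon_0^2N^{-1/2}/5$, the risk is $\gtrsim N^{-1/2}$.

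The largest of the three bounds is $\gtrsim\rho_{m,N}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The sequence of design points is almost surely dense in $T$. By lower semicontinuity, $D_{(k)}\uparrow D_r$ almost surely. For fixed $k$, $D_{(k)}$ is finite by B4. Lemma \ref{lem:wishart}, applied conditionally on the design, shows that $\hat D_k-k(\log N)/N\to D_{(k)}$ in probability. This proves $\tilde D\to\infty$ when $D_r=\infty$.

Let now $D_r\le R<\infty$. The maximum runs over at most $\log_2N$ values of $k$. By Lemma \ref{lem:wishart} and Chebyshev's inequality, with probability $1-O(1/\log N)$ all of them satisfy
\[
|\hat D_k-D_{(k)}|\le(k/N+N^{-1/2})\log N .
\]
On this event, since $D_{(k)}\le D_r$,
\[
|\tilde D-D_r|\le\min_k\Big\{D_r-D_{(k)}+\frac{2k\log N}N\Big\}+\frac{\log N}{\sqrt N}.
\]
This proves consistency. For the rate, take a power of two within a factor two of the $k$ in Theorem \ref{thm:minimax}, and use $\bE[D_r-D_{(k)}]\lesssim k^{-s}$.
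\end{proof}

\end{document}
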